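\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}

\title[An elementary proof for SEM with jumps]{An elementary proof of the
limit theorems in SEM for diffusion processes with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Kusano and Uchida established four limit theorems for structural equation
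modeling (SEM) of jump-diffusions observed at high frequency. They concern a
threshold covariance estimator, the quasi-maximum likelihood estimator, and
the level and power of a goodness-of-fit test. We give a short self-contained
proof of all four, under weaker assumptions. The jumps and the drift are
removed path by path, which leaves a sample covariance matrix of independent
Gaussian vectors. The classical central limit theorem then suffices, and no
martingale theory or stochastic calculus is used.
\end{abstract}
\maketitle

\section{Introduction}
Our subject is the structural equation model with jumps of Kusano and Uchida
\cite{KU}. Two observable processes $X_1$ and $X_2$, of dimensions $p_1$ and
$p_2$, are tied to latent factors $\xi$ and $\eta$, of dimensions $k_1$ and
$k_2$, by
\begin{align}
 X_{1,t}=\mathbf{\Lambda}_1\xi_t+\delta_t,\qquad
 X_{2,t}=\mathbf{\Lambda}_2\eta_t+\varepsilon_t,\qquad
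 \eta_t=\mathbf{B}_0\eta_t+\mathbf{\Gamma}\xi_t+\zeta_t. \label{model}
\end{align}
The coefficient matrices are constant, and
$\mathbf{\Psi}=\mathbb{I}_{k_2}-\mathbf{B}_0$ is invertible. Write
$(Y_1,Y_2,Y_3,Y_4)=(\xi,\delta,\varepsilon,\zeta)$. These are c\`adl\`ag
adapted processes on a stochastic basis
$(\Omega,\mathcal{F},(\mathcal{F}_t)_{t\ge0},\bP)$, of dimensions
$(d_1,d_2,d_3,d_4)=(k_1,p_1,p_2,k_2)$, which solve
\begin{align}
 dY_{j,t}=a_j(Y_{j,t-})\,dt+\mathbf{S}_j\,dW_{j,t}
 +\int_{E_j}c_j(Y_{j,t-},z)\,\mu_j(dt,dz),\qquad j=1,2,3,4. \label{sde}
\end{align}
Here $a_j$ and $c_j$ are Borel functions, $\mathbf{S}_j$ is a constant matrix,
$E_j=\R^{d_j}\setminus\{0\}$, and $W_1,\dots,W_4$ are independent standard
Wiener processes. The Poisson random measure $\mu_j$ has intensity
$dt\,\nu_j(dz)$ with $\nu_j(E_j)<\infty$. Stack $X_1,X_2$ into a vector $X$ of
dimension $p=p_1+p_2$, and $Y_1,\dots,Y_4$ into $Y$. Then \eqref{model} reads
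\begin{align*}
 X_t=\mathbf{L}Y_t,\qquad
 \mathbf{L}=\begin{pmatrix}
 \mathbf{\Lambda}_1&\mathbb{I}_{p_1}&0&0\\
 \mathbf{\Lambda}_2\mathbf{\Psi}^{-1}\mathbf{\Gamma}&0&\mathbb{I}_{p_2}&
 \mathbf{\Lambda}_2\mathbf{\Psi}^{-1}
 \end{pmatrix}.
\end{align*}
The object of inference is the volatility matrix
\begin{align}
 \bS=\mathbf{L}\,\Diag\bigl(\mathbf{S}_1\mathbf{S}_1^\top,\dots,
 \mathbf{S}_4\mathbf{S}_4^\top\bigr)\,\mathbf{L}^\top, \label{Sigma}
\end{align}
which is taken to be positive definite. The data are the values of $X$ at
$t_i^n=ih_n$, $i=0,\dots,n$, where $h_n=T/n$ and $T>0$ does not depend on $n$.

For independent observations, the asymptotic theory of SEM is classical; see
Browne \cite{Br74,Br84} and Shapiro \cite{Sh}. Kusano and Uchida developed SEM
for continuous diffusions in \cite{KUc} and for jump-diffusions in \cite{KU}.
Their later work on model selection \cite{KUa,KUb} keeps the conditions of
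\cite{KU} on the coefficients. The proof in \cite{KU} builds on the estimates
of Shimizu and Yoshida \cite{SY}. It distinguishes $3^4$ patterns of jump
counts in each sampling interval, estimates truncated conditional moments up
to order eight, applies a martingale central limit theorem, and controls the
Hessian of the quasi-likelihood uniformly.

Threshold estimators have also been studied without a parametric model.
Mancini \cite{Ma} showed that, when there are finitely many jumps, a threshold
eventually detects all of them on almost every path. She then obtained
asymptotic normality by quoting the central limit theorem for the realized
variance of a continuous semimartingale. Gobbi and Mancini \cite{GM} treated
covariances, and Jacod and Protter \cite{JP} give the general theory. Mykland
and Zhang \cite{MZ} dispose of the drift through Girsanov's theorem and stable
convergence. These results allow random volatility and offer a second route to
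the covariance limit theorem of \cite{KU}, but that route also rests on
martingale limit theory.

We show that none of this theory is needed for Theorems 1--4 of \cite{KU}.
After the jumps are removed, the only delicate term is the sum of products of
drift increments and Brownian increments. If the drift is a fixed step
function of time, this sum telescopes. The general case follows by density, as
in the usual proof of the Riemann--Lebesgue lemma. This deterministic step
(Lemma \ref{drift}) is the source of the simplification, because it reduces
the problem to independent Gaussian vectors. The other two ingredients are
known, and we prove them in full. The removal of the jumps is Mancini's
argument. The passage from a covariance estimator to the parameter and the
test is the least squares linearization of \cite{Br74,Br84,Sh}.

Besides calculus, linear algebra, Slutsky's lemma and the continuous mapping
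theorem, we use three textbook facts. Brownian paths on $[0,T]$ are almost
surely H\"older continuous of every order below $1/2$. Step functions are
dense in $L^2[0,T]$. The central limit theorem holds for i.i.d.\ random
vectors with finite second moments.

Section \ref{notation} fixes the notation and the assumption on the drift.
Section \ref{main} states the results, Section \ref{example} illustrates them,
and Section \ref{proofs} contains the proofs.

\section{Notation and Assumptions}\label{notation}
We write $|\cdot|$ for the Euclidean norm of a vector or a matrix, $\|\cdot\|$
for the norm of $L^2([0,T];\R^p)$, $\mathbb{I}_d$ for the identity matrix, and
$\Diag$ for a block diagonal matrix. The cone of positive definite $p\times p$
matrices is $\mathcal{M}_p^+$, and $\bar p=p(p+1)/2$. The duplication matrix
$\mathbb{D}_p$ is defined by $\vc C=\mathbb{D}_p\vech C$ for symmetric $C$,
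where $\vc$ stacks the columns and $\vech$ stacks their parts on and below the
diagonal. Its left inverse is
$\mathbb{D}_p^+=(\mathbb{D}_p^\top\mathbb{D}_p)^{-1}\mathbb{D}_p^\top$. For
$Q,\bS\in\mathcal{M}_p^+$, put
\begin{align*}
 \bW(\bS)=2\,\mathbb{D}_p^+(\bS\otimes\bS)\mathbb{D}_p^{+\top},\qquad
 F(Q,\bS)=\log\det\bS-\log\det Q+\tr(\bS^{-1}Q)-p.
\end{align*}
The true value of $\bS$ is $\bS_0$, and $\bW_0=\bW(\bS_0)$. We set
$I_i^n=(t_{i-1}^n,t_i^n]$ and $\Delta_i^nx=x_{t_i^n}-x_{t_{i-1}^n}$. Limits of
sequences are taken as $n\to\infty$. The only condition on the coefficients of
\eqref{sde} is the following.
\begin{enumerate}
\item[\textbf{[A]}] For $j=1,2,3,4$, almost surely
$\int_0^T|a_j(Y_{j,t-})|^2\,dt<\infty$.
\end{enumerate}

\begin{remark}
Condition [A1] of \cite{KU} makes $a_j$ Lipschitz. A c\`adl\`ag path is
bounded on $[0,T]$, so [A1] implies \textbf{[A]}. Conditions [A2]--[A4] of
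\cite{KU} ask for four derivatives of $a_j$, bounds on the density and the
moments of $\nu_j$, and a lower bound on $|c_j|$. We use none of them, nor any
rank condition on $\mathbf{\Lambda}_1$ and $\mathbf{\Lambda}_2$. As in the
theorems of \cite{KU}, the horizon $T$ is fixed. Our argument depends on this,
and it does not cover the regime $T\to\infty$ mentioned in Remark 1 there.
\end{remark}

\section{Main Theorem}\label{main}
We begin with the estimation of $\bS_0$. Integrating \eqref{sde} and
multiplying by $\mathbf{L}$ gives
\begin{align}
 X_t=X_0+A_t+M_t+J_t,\qquad A_t=\int_0^tb_s\,ds. \label{dec}
\end{align}
Under \textbf{[A]}, $\|b\|<\infty$ almost surely. By \eqref{Sigma}, $M$ is a
Brownian motion with covariance matrix $\bS_0$. Each
$\mu_j((0,T]\times E_j)$ has finite mean, so $J$ is almost surely a
right-continuous step function on $[0,T]$. Nothing else about $X$ will be
used. A \emph{jump time} is a time $t\in(0,T]$ with $J_t\ne J_{t-}$, and $K$
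denotes the number of jump times.

Fix $D>0$ and $\rho\in(0,1/2)$; the range in \cite{KU} is $\rho\in[1/3,1/2)$.
The first lemma, a version of Mancini \cite[Theorem 3.1]{Ma}, deals with $J$.

\begin{lemma}\label{jumps}
Assume \textbf{[A]}. Almost surely, for all large $n$, the indices $i$ with
$|\Delta_i^nX|>Dh_n^\rho$ are exactly those for which $I_i^n$ contains a jump
time, and there are $K$ of them.
\end{lemma}

The second lemma deals with $A$. It involves no probability.

\begin{lemma}\label{drift}
Let $m:[0,T]\to\R^p$ be bounded, and put
\begin{align*}
 R_n(g)=\frac1{\sqrt{h_n}}\sum_{i=1}^n\Bigl(\int_{I_i^n}g_s\,ds\Bigr)
 (\Delta_i^nm)^\top,\qquad
 v_n=\Bigl(\sum_{i=1}^n|\Delta_i^nm|^2\Bigr)^{1/2}.
\end{align*}
Then $|R_n(g)|/(1+v_n)\to0$ for every $g\in L^2([0,T];\R^p)$.
\end{lemma}

Let $N_n$ count the indices with $|\Delta_i^nX|\le Dh_n^\rho$. Put
$\tilde N_n=N_n$ if $N_n>0$, and $\tilde N_n=n$ otherwise. We compare the
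estimator $\hat\bS_n$ of \cite{KU} with its Brownian counterpart $V_n$:
\begin{align*}
 \hat\bS_n=\frac1{\tilde N_nh_n}\sum_{i=1}^n(\Delta_i^nX)(\Delta_i^nX)^\top
 \mathbf{1}_{\{|\Delta_i^nX|\le Dh_n^\rho\}},\qquad
 V_n=\frac1{T}\sum_{i=1}^n(\Delta_i^nM)(\Delta_i^nM)^\top.
\end{align*}

\begin{proposition}\label{reduction}
If \textbf{[A]} holds, then $\sqrt n(\hat\bS_n-V_n)\pto0$.
\end{proposition}

\begin{theorem}\label{thm1}
If \textbf{[A]} holds, then
\begin{align*}
 \hat\bS_n\pto\bS_0,\qquad
 \sqrt n(\vech\hat\bS_n-\vech\bS_0)\dto N_{\bar p}(0,\bW_0).
\end{align*}
\end{theorem}

We turn to the parameters. The free entries of $\mathbf{\Lambda}_1$,
$\mathbf{\Lambda}_2$, $\mathbf{\Gamma}$, $\mathbf{\Psi}$ and the
$\mathbf{S}_j\mathbf{S}_j^\top$ form a vector $\theta$ in a compact convex set
$\Theta\subset\R^q$. Formula \eqref{Sigma} then defines a continuously
differentiable map $\theta\mapsto\bS(\theta)$ from $\Theta$ to
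$\mathcal{M}_p^+$. The quasi-maximum likelihood estimator $\hat\theta_n$ is
any measurable maximizer over $\Theta$ of
\begin{align*}
 \mathbf{H}_n(\theta)=-\frac12\sum_{i=1}^n\Bigl\{\log\det\bS(\theta)
 +\frac1{h_n}(\Delta_i^nX)^\top\bS(\theta)^{-1}(\Delta_i^nX)\Bigr\}
 \mathbf{1}_{\{|\Delta_i^nX|\le D'h_n^\rho\}}.
\end{align*}
Both $D'=1$ and $D'=D$ occur in the formulas of \cite{KU}, so we allow any
$D'>0$. Let $\sigma(\theta)=\vech\bS(\theta)$, and let $\Delta(\theta)$ be its
$\bar p\times q$ Jacobian matrix. The null hypothesis is
\begin{align*}
 H_0:\quad \bS_0=\bS(\theta_0)\ \text{ with }\ \theta_0\in\mathrm{Int}(\Theta).
\end{align*}
Under $H_0$ we write $\Delta_0=\Delta(\theta_0)$ and use the identifiability
condition of \cite{KU}.
\begin{enumerate}
\item[\textbf{[B1]}] (a) The only $\theta\in\Theta$ with
$\bS(\theta)=\bS(\theta_0)$ is $\theta_0$. (b) The rank of $\Delta_0$ is $q$.
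\end{enumerate}

\begin{theorem}\label{thm2}
If \textbf{[A]}, $H_0$ and \textbf{[B1]} hold, then
\begin{align*}
 \hat\theta_n\pto\theta_0,\qquad
 \sqrt n(\hat\theta_n-\theta_0)\dto
 N_q\bigl(0,(\Delta_0^\top\bW_0^{-1}\Delta_0)^{-1}\bigr).
\end{align*}
\end{theorem}

The last two theorems concern goodness of fit. Let $\tilde\bS_n=\hat\bS_n$ if
$\hat\bS_n\in\mathcal{M}_p^+$, and $\tilde\bS_n=\mathbb{I}_p$ otherwise. The
quasi-likelihood ratio statistic of \cite{KU} is
\begin{align*}
 \mathbf{T}_n=N_n\,F\bigl(\tilde\bS_n,\bS(\hat\theta_n)\bigr).
\end{align*}

\begin{theorem}\label{thm3}
If \textbf{[A]}, $H_0$ and \textbf{[B1]} hold, then
$\mathbf{T}_n\dto\chi^2_{\bar p-q}$.
\end{theorem}

The test of level $\alpha\in(0,1)$ rejects when $\mathbf{T}_n$ exceeds the
upper $\alpha$ point $\chi^2_{\bar p-q}(\alpha)$. The alternative $H_1$ is
that $\bS_0\ne\bS(\theta)$ for all $\theta\in\Theta$.

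\begin{theorem}\label{thm4}
If \textbf{[A]} and $H_1$ hold, then $\bP(\mathbf{T}_n>c)\to1$ for every
constant $c$, and in particular for $c=\chi^2_{\bar p-q}(\alpha)$.
\end{theorem}

Theorems \ref{thm1}--\ref{thm4} contain the theorems with the same numbers in
\cite{KU}. Condition [B2] there, that $F(\bS_0,\bS(\theta))$ has a unique
minimizer, is not required in Theorem \ref{thm4}.

\section{Example}\label{example}
Simulations of these statistics are reported in \cite[Section 4]{KU}. We only
add a small model that falls outside the assumptions made there.

\subsection{True model}
Take $p_1=p_2=2$, $k_1=k_2=1$,
$\mathbf{\Lambda}_1=\mathbf{\Lambda}_2=(1,1)^\top$ and
$\mathbf{\Gamma}=\mathbf{\Psi}=1$. Let $a_j(y)=-y$,
$\mathbf{S}_j=\mathbb{I}_{d_j}$ and $c_j(y,z)=z$, and let $\nu_j$ be a product
of standard Cauchy laws. The jumps have no mean, so [A3] of \cite{KU} fails,
while \textbf{[A]} holds.

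\subsection{Correctly specified and misspecified models}
Let $\Theta=[1/2,2]^9$, $\mathbf{\Lambda}_1=(1,\theta_1)^\top$,
$\mathbf{\Lambda}_2=(1,\theta_2)^\top$ and $\mathbf{\Gamma}=\theta_3$. Let the
volatility matrices of $\xi,\zeta,\delta,\varepsilon$ be $\theta_4$,
$\theta_5$, $\Diag(\theta_6,\theta_7)$ and $\Diag(\theta_8,\theta_9)$. In
terms of the entries $\Sigma_{kl}$ of $\bS(\theta)$,
\begin{align*}
 \theta_1=\frac{\Sigma_{23}}{\Sigma_{13}},\quad
 \theta_2=\frac{\Sigma_{14}}{\Sigma_{13}},\quad
 \theta_4=\frac{\Sigma_{12}}{\theta_1},\quad
 \theta_3=\frac{\Sigma_{13}}{\theta_4},\quad
 \theta_5=\frac{\Sigma_{34}}{\theta_2}-\theta_3^2\theta_4,
\end{align*}
and the diagonal entries give $\theta_6,\dots,\theta_9$. So $\sigma$ has a
smooth left inverse, \textbf{[B1]} holds, and $\mathbf{T}_n\dto\chi_1^2$. If
instead we impose $\mathbf{\Gamma}=0$, then $\Sigma_{13}=0$ throughout the
model, whereas its true value is $1$. By Theorem \ref{thm4}, this second model
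is rejected with probability tending to one.

\section{Proofs}\label{proofs}
Fix $\gamma$ with $\max\{\rho,1/4\}<\gamma<1/2$. The Cauchy--Schwarz
inequality and the H\"older continuity of $M$ give, almost surely,
\begin{align}
 \sum_{i=1}^n|\Delta_i^nA|^2\le h_n\|b\|^2,\qquad
 \max_{i\le n}|\Delta_i^n(A+M)|=O(h_n^\gamma). \label{holder}
\end{align}
The constants in $O(\cdot)$ may depend on the sample path.

\begin{proof}[\textbf{Proof of Lemma \ref{jumps}}]
Fix a path for which $K<\infty$ and \eqref{holder} holds. For large $n$, the
jump times lie in $K$ distinct intervals $I_i^n$. Uniformly over the other
intervals, $|\Delta_i^nX|=O(h_n^\gamma)=o(h_n^\rho)$. The increment of $X$
over the interval containing a given jump time $t$ converges to
$J_t-J_{t-}\neq0$, whereas $Dh_n^\rho\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{drift}}]
Two applications of the Cauchy--Schwarz inequality give
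\begin{align*}
 |R_n(g)|\le\sum_{i=1}^n\Bigl(\int_{I_i^n}|g_s|^2ds\Bigr)^{1/2}|\Delta_i^nm|
 \le\|g\|\,v_n.
\end{align*}
Let $f=c\,\mathbf{1}_{[0,t]}$ with $c\in\R^p$ and $t\in(0,T]$, and write
$t=t_{k-1}^n+\lambda h_n$ with $0<\lambda\le1$. The sum defining $R_n(f)$
telescopes:
\begin{align*}
 R_n(f)=\sqrt{h_n}\;c\,
 \bigl\{(1-\lambda)m_{t_{k-1}^n}+\lambda m_{t_k^n}-m_0\bigr\}^\top.
\end{align*}
This tends to $0$ because $m$ is bounded. By linearity, $R_n(f)\to0$ for every
step function $f$. Since $R_n(g)=R_n(f)+R_n(g-f)$, we get
$\limsup_n|R_n(g)|/(1+v_n)\le\|g-f\|$, and the right side can be made
arbitrarily small.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{reduction}}]
By Lemma \ref{jumps}, almost surely for large $n$, we have $\tilde N_n=n-K$,
and the sum defining $\hat\bS_n$ is
$\sum_i\Delta_i^n(A+M)\,\Delta_i^n(A+M)^\top$ with $K$ terms left out. By
\eqref{holder}, these $K$ terms are $O(h_n^{2\gamma})$, and so is
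$\sum_i(\Delta_i^nA)(\Delta_i^nA)^\top$. Expand the products and take $m=M$ in
Lemma \ref{drift}. Since $nh_n=T$, almost surely
\begin{align}
 \sqrt n\Bigl(\frac{\tilde N_n}{n}\hat\bS_n-V_n\Bigr)
 =\frac{R_n(b)+R_n(b)^\top}{\sqrt T}+O(h_n^{2\gamma-1/2}). \label{expand}
\end{align}
Lemma \ref{drift}, applied to each path, gives $|R_n(b)|/(1+v_n)\to0$ almost
surely. Also $v_n^2=T\tr V_n$ has mean $T\tr\bS_0$, so $v_n$ and
$|V_n|\le\tr V_n$ are $O_p(1)$. As $\gamma>1/4$, the right side of
\eqref{expand} is $o_p(1)$. Hence
$\hat\bS_n=(n/\tilde N_n)\{V_n+o_p(n^{-1/2})\}$, and the claim follows from
$n/\tilde N_n=1+O(1/n)$.
\end{proof}

The next lemma collects standard facts on $\bW$ and $F$; compare \cite{Br74}.

\begin{lemma}\label{matrix}
Let $Q,\bS\in\mathcal{M}_p^+$.
\begin{enumerate}
\item[(i)] If $Z\sim N_p(0,\bS)$, then $\vech(ZZ^\top)$ has covariance matrix
$\bW(\bS)$.
\item[(ii)] $\bW(\bS)$ is positive definite, and for symmetric $C_1,C_2$,
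\begin{align*}
 (\vech C_1)^\top\bW(\bS)^{-1}\vech C_2
 =\tfrac12\tr(\bS^{-1}C_1\bS^{-1}C_2).
\end{align*}
\item[(iii)] With $s=\vech(Q-\bS)$, we have
$F(Q,\bS)=\kappa(Q,\bS)\,s^\top\bW(\bS)^{-1}s$, where $\kappa>0$ and
$\kappa(Q,\bS)\to1$ as $(Q,\bS)\to(\bS_0,\bS_0)$. In particular, $F(Q,\bS)>0$
unless $Q=\bS$.
\end{enumerate}
\end{lemma}

\begin{proof}
For symmetric $C$, put $w=\mathbb{D}_p^\top\vc C
=\mathbb{D}_p^\top\mathbb{D}_p\vech C$. Every $w\in\R^{\bar p}$ has this form,
and $\mathbb{D}_p^{+\top}w=\vc C$. Since
$(\bS\otimes\bS)\vc C=\vc(\bS C\bS)$, we have
\begin{align*}
 w^\top\vech C_1=\tr(CC_1),\qquad \bW(\bS)w=\vech(2\bS C\bS).
\end{align*}
Thus $w^\top\vech(ZZ^\top)=Z^\top CZ$. Diagonalizing $\bS^{1/2}C\bS^{1/2}$
shows that its variance is $2\tr(C\bS C\bS)=w^\top\bW(\bS)w$, which is
positive for $w\ne0$. This proves (i) and the first claim of (ii). The choice
$C=\frac12\bS^{-1}C_2\bS^{-1}$ gives $w=\bW(\bS)^{-1}\vech C_2$, and the
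formula in (ii) follows.

For (iii), let $\lambda_1,\dots,\lambda_p>0$ be the eigenvalues of
$\bS^{-1/2}Q\bS^{-1/2}$. By Taylor's formula and (ii),
\begin{align*}
 F(Q,\bS)=\sum_{k=1}^p(\lambda_k-1-\log\lambda_k)
 =\sum_{k=1}^p\frac{(\lambda_k-1)^2}{2\bar\lambda_k^2},\qquad
 s^\top\bW(\bS)^{-1}s=\sum_{k=1}^p\frac{(\lambda_k-1)^2}{2},
\end{align*}
with $\bar\lambda_k$ between $1$ and $\lambda_k$. Set $\kappa=1$ if $Q=\bS$.
Otherwise the ratio $\kappa$ is a weighted mean of the $\bar\lambda_k^{-2}$,
all of which tend to $1$ as $(Q,\bS)\to(\bS_0,\bS_0)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
The matrix $V_n$ has the law of $n^{-1}\sum_{i=1}^nZ_iZ_i^\top$, where
$Z_1,Z_2,\dots$ are i.i.d.\ $N_p(0,\bS_0)$. The central limit theorem and
Lemma \ref{matrix}(i) give $\sqrt n\vech(V_n-\bS_0)\dto N_{\bar p}(0,\bW_0)$.
By Proposition \ref{reduction} the same holds for $\hat\bS_n$, and consistency
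follows.
\end{proof}

Two consequences hold under both $H_0$ and $H_1$. Let $\Omega_n$ be the event
that $\hat\bS_n\in\mathcal{M}_p^+$ and that the thresholds $Dh_n^\rho$ and
$D'h_n^\rho$ retain the same increments. Lemma \ref{jumps} and Theorem
\ref{thm1} give $\bP(\Omega_n)\to1$ and $N_n/n\pto1$. On $\Omega_n$ we have
$N_n>0$ and
\begin{align*}
 -2\mathbf{H}_n(\theta)
 =N_n\bigl\{F(\hat\bS_n,\bS(\theta))+\log\det\hat\bS_n+p\bigr\},
\end{align*}
so $\hat\theta_n$ minimizes $F(\hat\bS_n,\bS(\theta))$ over $\Theta$.
Secondly, put $U(\theta)=F(\bS_0,\bS(\theta))$. Since $F$ is continuous,
$\bS(\Theta)$ is compact and $\tilde\bS_n\pto\bS_0$,
\begin{align}
 e_n=\sup_{\theta\in\Theta}\bigl|F(\tilde\bS_n,\bS(\theta))-U(\theta)\bigr|
 \pto0. \label{unif}
\end{align}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
On $\Omega_n$, $U(\hat\theta_n)\le U(\theta_0)+2e_n=2e_n$. By
\textbf{[B1]}(a) and Lemma \ref{matrix}(iii), the continuous function $U$ is
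bounded away from $0$ on the compact set
$\{\theta\in\Theta:|\theta-\theta_0|\ge\epsilon\}$ for each $\epsilon>0$. So
\eqref{unif} yields $\hat\theta_n\pto\theta_0$.

Put $z_n=\sqrt n\vech(\hat\bS_n-\bS_0)$,
$u_n=\sqrt n(\hat\theta_n-\theta_0)$ and $\bW_n=\bW(\bS(\hat\theta_n))$. The
scaled residual is
\begin{align}
 r_n=\sqrt n\bigl\{\vech\hat\bS_n-\sigma(\hat\theta_n)\bigr\}
 =z_n-\bar\Delta_nu_n,\qquad
 \bar\Delta_n=\int_0^1\Delta\bigl(\theta_0+t(\hat\theta_n-\theta_0)\bigr)dt.
 \label{resid}
\end{align}
By consistency, $\bar\Delta_n\pto\Delta_0$, $\Delta(\hat\theta_n)\pto\Delta_0$
and $\bW_n\pto\bW_0$. Writing $\bS=\bS(\theta)$ and $\partial_k$ for the
derivative in the $k$th coordinate of $\theta$, we get from Lemma
\ref{matrix}(ii)
\begin{align*}
 \partial_kF(Q,\bS)=-\tr\bigl\{\bS^{-1}(\partial_k\bS)\bS^{-1}(Q-\bS)\bigr\}
 =-2(\partial_k\sigma)^\top\bW(\bS)^{-1}\vech(Q-\bS).
\end{align*}
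With probability tending to one, $\Omega_n$ occurs and
$\hat\theta_n\in\mathrm{Int}(\Theta)$. These derivatives then vanish at
$Q=\hat\bS_n$, $\theta=\hat\theta_n$, which means that
\begin{align*}
 \Delta(\hat\theta_n)^\top\bW_n^{-1}\bar\Delta_n\,u_n
 =\Delta(\hat\theta_n)^\top\bW_n^{-1}z_n.
\end{align*}
The matrix multiplying $u_n$ converges in probability to
$\mathbf{G}=\Delta_0^\top\bW_0^{-1}\Delta_0$, which is invertible by
\textbf{[B1]}(b). Since $z_n\dto N_{\bar p}(0,\bW_0)$,
\begin{align}
 u_n=\mathbf{G}^{-1}\Delta_0^\top\bW_0^{-1}z_n+o_p(1), \label{linear}
\end{align}
and therefore $u_n\dto N_q(0,\mathbf{G}^{-1})$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm3}}]
The matrix
$\Pi=\mathbb{I}_{\bar p}-\bW_0^{-1/2}\Delta_0\mathbf{G}^{-1}
\Delta_0^\top\bW_0^{-1/2}$
is the orthogonal projection onto the orthogonal complement of the range of
$\bW_0^{-1/2}\Delta_0$, so it has rank $\bar p-q$. By \eqref{resid} and
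\eqref{linear},
\begin{align*}
 \bW_n^{-1/2}r_n=\Pi\,\bW_0^{-1/2}z_n+o_p(1)\dto\Pi Z,\qquad
 Z\sim N_{\bar p}(0,\mathbb{I}_{\bar p}).
\end{align*}
On $\Omega_n$, Lemma \ref{matrix}(iii) gives
\begin{align*}
 \mathbf{T}_n=\frac{N_n}{n}\,\kappa\bigl(\tilde\bS_n,\bS(\hat\theta_n)\bigr)\,
 \bigl|\bW_n^{-1/2}r_n\bigr|^2.
\end{align*}
The first two factors tend to $1$ in probability. Hence
$\mathbf{T}_n\dto|\Pi Z|^2\sim\chi^2_{\bar p-q}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm4}}]
Under $H_1$, Lemma \ref{matrix}(iii) and compactness give $\min_\Theta U>0$.
By \eqref{unif},
\begin{align*}
 \frac{\mathbf{T}_n}{n}\ge\frac{N_n}{n}\Bigl(\min_\Theta U-e_n\Bigr)
 \pto\min_\Theta U.
\end{align*}
So $\mathbf{T}_n$ tends to infinity in probability.
\end{proof}

\end{document}
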